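# Average linkage recovers hidden tree structure up to noise of order $\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise average-linkage clustering can tolerate. Suppose that $n$ items are attached to the vertices of a hidden tree. Their pairwise affinities are observed with errors of standard deviation $s$, which are either independent Gaussians or arise from dot products of noisy high-dimensional vectors. Existing guarantees need every affinity to be accurate, which forces $s\lesssim 1/\sqrt{\log n}$. We prove that the unmodified algorithm recovers almost all merge heights if and only if $s=o(\sqrt{\log n})$, and that its clusters are no better than chance when $s/\sqrt{\log n}\to\infty$. The worst-case rate of convergence is of exact order $s/\sqrt{\log n}$. For dot product clustering with noise variance $\sigma^2$ in dimension $p\ge(\log n)^{15}$, the threshold is $\sigma^4\asymp p\log n$. The algorithm therefore succeeds in a regime where each individual affinity is asymptotically uninformative.

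## 1 Introduction

Average linkage, or UPGMA [17], has been a standard way of extracting a hierarchy from data since 1958. It repeatedly merges the two clusters whose average affinity is largest, and never revisits a decision. Its first decisions rest on single affinities, selected because they are extreme, so one might expect it to fail once individual affinities become unreliable. We show that it survives far beyond that point, and we find where it does fail.

Our starting point is the work of Gray, Modell, Rubin-Delanchy and Whiteley [11]. They introduced a tree-structured model for $n$ vectors in $\mathbb R^p$ in which expected dot products equal merge heights. They proved that average linkage on dot products recovers the tree if every affinity is accurate to within half the shortest branch length. With $2q$ moments their error bound is $n^{2/q}/\sqrt p$, and for Gaussian data they conjectured $\sqrt{\log n/p}$. Both deteriorate as the sample grows. This leaves open whether averaging actually removes noise, and whether more samples help the algorithm or hurt it.

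We answer both questions by measuring error on average over pairs of points. With Gaussian noise of variance $\sigma^2$, the largest affinity error is of order $\sigma^2\sqrt{\log n/p}$. In the high-noise regime, we show that the error of the output dendrogram has worst-case order
$$\frac{\sigma^2}{\sqrt{p\log n}}$$
(section 3). So the logarithm moves to the denominator, and sample size is a benefit. We prove matching negative results, and the same conclusions for UPGMA with independent Gaussian errors.

The idea behind the proof is that *all the merges in a tree draw on one budget of favourable noise, and the greedy rule spends nearly all of it*. A merge between dissimilar clusters needs additional favourable noise, so there can be few such merges. This argument avoids tracking the law of the affinities given the history of the algorithm.

**Related work.** The independent-error model is the noisy hierarchical block model of Balakrishnan et al. [1], who analysed spectral splitting. For this model, Ghoshdastidar, Perrot and von Luxburg [10] showed that single and complete linkage achieve exact recovery when $s\lesssim1/\sqrt{\log n}$, and that single linkage needs this condition. Their guarantees for variants of average linkage at constant noise use either a denoising kernel or pure initial clusters. Cohen-Addad et al. [6] and Dreveton et al. [7] likewise apply linkage after another method has found the bottom clusters. Gascuel and Steel [9] study exact reconstruction under random errors. We know of no earlier guarantee for average linkage started from singletons when the noise on each affinity is comparable to the signal, or larger.

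Deterministic stability of linkage methods has been studied for uniformly small perturbations [4, 12]. Sensitivity to other perturbations has motivated modified algorithms [2]. Approximation guarantees for average linkage [5, 13] concern objective values and do not imply recovery. Methods which are not greedy can tolerate more noise than average linkage [14]; we return to this in sections 3.4 and 4.

## 2 Model and algorithm

### 2.1 Statistical model, tree and dendrogram

A dendrogram is a rooted tree $\mathcal T$ on a vertex set $\mathcal V$, with heights satisfying $h(v)\ge h(\mathrm{Pa}_v)$, where $\mathrm{Pa}_v$ is the parent of $v$. We write $\Delta_v=h(v)-h(\mathrm{Pa}_v)$ for branch lengths, with $\Delta_{\rm root}=0$, and $H=\max h-\min h$. The merge height $\alpha(u,v)$ is the height of the most recent common ancestor of $u$ and $v$. The tree distance is $d(u,v)=h(u)+h(v)-2\alpha(u,v)$.

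Each point $i\in[n]$ has a label $Z_i\in\mathcal V$. The *clade* $\beta_v$ is the set of points labelled by $v$ or a descendant of $v$. The true affinities are
$$\alpha_{ij}:=\alpha(Z_i,Z_j)=h(\mathrm{root})+\sum_v\Delta_v\mathbf 1\{i,j\in\beta_v\}.\tag{1}$$
Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

**A1.** *The tree $\mathcal T$ is fixed and has $K$ vertices. The labels are i.i.d. from a fixed distribution with support $\mathcal Z\subseteq\mathcal V$. The heights may depend on $n$.*

We assume no lower bound on branch lengths.

**A2.** *The observed affinities are*
$$\hat\alpha(i,j)=\alpha_{ij}+s\,p^{-1/2}\langle\mathbf E_i,\mathbf E_j\rangle+r_{ij},\qquad i\ne j.$$
*Here $s=s_n>0$, $p\ge(\log n)^{15}$, and the $\mathbf E_i$ are i.i.d. $N(0,\mathbf I_p)$, independent of the labels. The symmetric remainder $r$ may depend on all the other variables, and $\eta:=\max|r_{ij}|=o_{\mathbb P}(s/(\log n)^{3/2})$.*

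This assumption is designed to cover two models.

**Independent errors.** Here $\hat\alpha(i,j)=\alpha_{ij}+sW_{ij}$, with $(W_{ij})_{i<j}$ i.i.d. standard Gaussian. For fixed $n$, the array $(p^{-1/2}\langle\mathbf E_i,\mathbf E_j\rangle)_{i<j}$ converges in law to $W$ as $p\to\infty$. For $p$ large enough, the two arrays can therefore be coupled to agree within $1/n$ with probability $1-1/n$. Hence **A2** holds.

**Dot products.** This is the model of [11] with isotropic Gaussian noise:
$$\mathbf Y_i=\mathbf X(Z_i)+\sigma\mathbf E_i,\qquad\hat\alpha(i,j)=p^{-1}\langle\mathbf Y_i,\mathbf Y_j\rangle.\tag{2}$$
The random centres $\mathbf X(v)\in\mathbb R^p$, the labels and the noise are independent, and $\sigma$ may depend on $n$. We need only one property of the centres.

**A3.** *The heights are bounded, and $\max_{u,v\in\mathcal Z}|p^{-1}\langle\mathbf X(u),\mathbf X(v)\rangle-\alpha(u,v)|=O_{\mathbb P}(p^{-1/2})$.*

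This follows from the conditional independence, martingale, mixing and moment assumptions of [11]; see their lemma 1 and the proof of their proposition 2. In appendix A.5 we check that (2) satisfies **A2** with $s=\sigma^2/\sqrt p$ when $\sigma\ge(\log n)^3$ and $p\ge(\log n)^{15}$. Smaller $\sigma$ is handled directly.

### 2.2 Algorithm

For disjoint $A,B\subseteq[n]$, let $\hat\alpha(A,B)$ be the average of $\hat\alpha(i,j)$ over $A\times B$.

> **Algorithm 1 (average linkage).** Start from the partition of $[n]$ into singletons. While there is more than one part, merge two parts $A,B$ which maximise $\hat\alpha(A,B)$, breaking ties arbitrarily. Record $\hat\alpha(A,B)$ as the height of the merge.

With input (2), this is algorithm 1 of [11]. A *cluster* is any set which is a part at some stage. We write $\hat m(i,j)$ for the height of the merge which first joins $i$ and $j$.

## 3 Performance analysis

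We measure performance by the *mean merge distortion* and the *clade errors*,
$$R=\frac1{n^2}\sum_{i\ne j}|\hat m(i,j)-\alpha_{ij}|,\qquad \mathrm{err}(v)=\frac1n\min_G|G\,\triangle\,\beta_v|,$$
where $G$ ranges over the clusters and the empty set. The merge distortion of [8, 11] takes a maximum over pairs in place of the mean. It cannot detect the effect of averaging, because the first merge is made at the largest observed affinity.

### 3.1 Mean merge distortion is controlled by the mean error per point

Our first result is deterministic. It needs no minimum branch length, and it allows some points to have large errors.

**Theorem 1.** *Take any dendrogram with $K$ vertices, any labels and any symmetric input. Suppose that $|\hat\alpha(i,j)-\alpha_{ij}|\le e_i+e_j$ for all $i\neq j$, where $e_i\ge0$. Then*
$$R+\sum_v\Delta_v\,\mathrm{err}(v)\le C_K\,\frac1n\sum_ie_i,$$
*where $C_K$ depends only on $K$.*

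The proof is in appendix A.1.

### 3.2 The tree is recovered when $s=o(\sqrt{\log n})$

Under **A2**, theorem 1 gives only the bound $s\sqrt{\log n}$. Our main result is smaller by a factor of $\log n$.

**Theorem 2.** *Assume **A1** and **A2**. There is a constant $C_K$, depending only on $K$, such that with high probability*
$$R+\sum_v\Delta_v\,\mathrm{err}(v)\le C_K\frac{s}{\sqrt{\log n}}.$$

The proof is in appendices A.2 and A.3. In particular, for a fixed dendrogram and any constant noise level, every clade with positive branch length is recovered up to $o(n)$ points.

### 3.3 Recovery fails at and beyond the threshold

Let $\pi_v=\mathbb P(1\in\beta_v)$.

**Theorem 3.** *Assume **A1** and **A2**.*

*(a) If $H=O(s/\sqrt{\log n})$, there is $c>0$ such that with high probability*
$$R\ge c\max_{u,v\in\mathcal Z}d(u,v),\qquad\text{and}\qquad \mathrm{err}(v)\ge c\ \text{ whenever }0<\pi_v<1.$$

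*(b) If $H=o(s/\sqrt{\log n})$, then for every $v$,*
$$\max_{\text{clusters }G}\big|\,|G\cap\beta_v|-\pi_v|G|\,\big|=o_{\mathbb P}(n).$$

The proof is in appendix A.4. Part (b) says that every cluster of macroscopic size has asymptotically the same composition as the whole sample. Part (a), applied to two leaves at height $s/\sqrt{\log n}$ above a root, shows that the rate in theorem 2 cannot be improved.

### 3.4 Interpretation

Together, the theorems identify the order of the threshold in both models.

**Corollary 1.** *Assume **A1**. Suppose that the heights are bounded, and that $d(u,v)$ is bounded away from zero for some $u,v\in\mathcal Z$.*

*(a) With independent errors, $R\to0$ in probability if and only if $s=o(\sqrt{\log n})$.*

*(b) In model (2), under **A3** and with $p\ge(\log n)^{15}$,*
$$R=O_{\mathbb P}\Big(\frac{\sigma^2}{\sqrt{p\log n}}+\frac{(\log n)^7}{\sqrt p}\Big),$$
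*and $R\to0$ in probability if and only if $\sigma^4=o(p\log n)$. If $\sigma^4/(p\log n)\to\infty$, the conclusion of theorem 3(b) holds.*

The first merges give some intuition. A point selects its partner from $n$ candidates, so the selected error is about $s\sqrt{2\log n}$. This far into the Gaussian tail, an advantage $\Delta$ in true affinity multiplies a candidate's chance by about $\exp(\Delta\sqrt{2\log n}/s)$. Selecting extremes thus amplifies the signal. The work in theorem 2 is to control all the later merges, whose participants were themselves selected by the noise.

Theorem 1 also relaxes the growth conditions in [11], when error is measured by $R$. Their bounds vanish if $n=o(p^{q/4})$ for raw dot products, and if $n=o(p)$ after PCA of fixed rank.

**Corollary 2.** *Assume **A1** and **A3**, and let $p\to\infty$.*

*(a) In (2), replace $\sigma\mathbf E_i$ by $\mathbf S(Z_i)\mathbf E_i$, where the matrices $\mathbf S(v)$ have bounded spectral norm. Let the entries of $\mathbf E_i$ be i.i.d. from any fixed law with mean zero and variance one. If $\log n=o(p)$, then $R\to0$ in probability.*

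*(b) In (2), compute the dot products from uncentred principal component scores, of a fixed dimension at least the rank of $(\alpha(u,v))_{u,v\in\mathcal Z}$. If $\sigma^2=o(\min\{n,p\})$, then $R\to0$ in probability.*

For $p\asymp n$, raw dot products work exactly when $\sigma^2=o(\sqrt{n\log n})$, whereas principal component scores work whenever $\sigma^2=o(n)$. So PCA brings a provable statistical gain.

## 4 Limitations and opportunities

The number of tree vertices is fixed, and our constants grow quickly with it. Theorems 2 and 3 use rotational invariance of the noise, and we have not proved them for other noise laws. The exponent $15$ is not optimised. When $s\asymp\sqrt{\log n}$ we bound the error from both sides but do not find its limit.

The threshold belongs to the algorithm and is not an information-theoretic limit. For a symmetric two-component mixture, the results of [14] give almost exact recovery when $\sigma^4=o(p\min\{n,p\})$. Finally, $\sqrt{\log n}$ grows slowly, and we have not studied numerically how large $n$ must be for the asymptotics to be accurate.

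## Appendix A. Proofs and supporting results

Constants $C,c>0$ may change from line to line. In appendices A.1–A.3 they depend only on $K$. We write $a=|A|$ and $b=|B|$. A function evaluated at sets means its average over those sets. In particular, $\alpha(A,A)$ includes the diagonal terms.

Merge heights are non-increasing along the algorithm, because each new affinity is an average of old ones. For a cluster $A\neq[n]$, let $t_A$ be the height at which $A$ is merged into a larger cluster. Any two disjoint clusters satisfy
$$\hat\alpha(A,B)\le\max\{t_A,t_B\}.\tag{3}$$
Indeed, just before the first of them is merged, both are unions of current parts. No two current parts have affinity above the height of that merge.

### A.1 Proof of theorem 1

**Lemma 1.** *For any input,*
$$R\le4\sum_v\Delta_v\,\mathrm{err}(v)+\frac2{n^2}\sum_{\text{merges }\{A,B\}}ab\,|\hat\alpha(A,B)-\alpha(A,B)|.$$

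*Proof.* The rectangles $A\times B$ and $B\times A$ of the merges partition the ordered pairs $i\ne j$. Let $\Pi$ average a function over each rectangle, so that $\hat m=\Pi\hat\alpha$. The operator $\Pi$ is an $\ell^1$ contraction. It fixes constants, and it fixes $\mathbf 1_{G\times G}$ for each cluster $G$. Hence
$$\|\Pi\mathbf 1_{\beta_v\times\beta_v}-\mathbf 1_{\beta_v\times\beta_v}\|_1\le2\|\mathbf 1_{\beta_v\times\beta_v}-\mathbf 1_{G\times G}\|_1\le4n|G\triangle\beta_v|.$$
Now use (1) and $\hat m-\alpha=(\Pi\alpha-\alpha)+\Pi(\hat\alpha-\alpha)$. ∎

Theorem 1 follows from lemma 1 and the next proposition with singleton blocks. We will need general blocks for theorem 2.

**Proposition 1.** *Let $[n]$ be partitioned into clusters, called blocks, on each of which the labels are constant. Let $e_i\ge0$ have mean $\bar e$. Suppose that $|\hat\alpha(U,V)-\alpha(U,V)|\le e(U)+e(V)$ for all distinct blocks $U,V$. Then $\sum_v\Delta_v\mathrm{err}(v)\le C\bar e$.*

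*Proof.* By averaging, the hypothesis extends to disjoint unions of blocks. Call a merge *outer* if it joins two such unions.

Let $h_1>\dots>h_J$ be the distinct vertex heights. For $j<J$ put
$$g_j=h_j-h_{j+1},\qquad\tau_j=h_j-g_j/4,\qquad\mathcal V_j=\{v:h(\mathrm{Pa}_v)\le h_{j+1},\ h(v)\ge h_j\}.$$
The clades $\beta_v$, $v\in\mathcal V_j$, are disjoint, and
$$\alpha_{ii'}=h_J+\sum_{j<J}g_j\sum_{v\in\mathcal V_j}\mathbf 1\{i,i'\in\beta_v\}.\tag{4}$$
Let $P_j$ be the partition obtained from the blocks by performing all outer merges of height above $\tau_j$. We show by induction on $j$ that for each $v\in\mathcal V_j$ there is $G_{v,j}\in P_j\cup\{\emptyset\}$ with
$$g_j|G_{v,j}\triangle\beta_v|\le Cn\bar e.$$
This suffices, since $\Delta_v=\sum_{j:v\in\mathcal V_j}g_j$. Assume the claim for indices below $j$, and set
$$\tilde e_i=e_i+\sum_{k<j}g_k\sum_{v\in\mathcal V_k}\mathbf 1\{i\in\beta_v\setminus G_{v,k}\},\qquad\text{so that}\quad\sum_i\tilde e_i\le Cn\bar e.$$

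**The parts of $P_j$ are nearly pure.** Fix $l\ge j$ and $u\in\mathcal V_l$. Call a set *$u$-positive* if more than half of it lies in $\beta_u$, and let $\mu_u(A)=\min\{|A\cap\beta_u|,|A\setminus\beta_u|\}$. We claim that
$$g_l\sum_{A\in P_j}\mu_u(A)\le8\sum_i\tilde e_i.\tag{5}$$

Consider an outer merge of height $t>\tau_j$ in which $A$ is $u$-positive and $B$ is not. Put $\gamma=t-h_{l+1}$, so that $\gamma>3g_l/4$. Let $k\le j$ be the smallest index with $\tau_k<t$. Then $\gamma\ge t-h_{k+1}>3g_k/4$, and hence $h_k<t+\gamma/3$.

For $k'<k$ we have $t\le\tau_{k'}$, so no set $G_{v,k'}$ meets both $A$ and $B$. By (4), every $(i,i')\in A\times B$ therefore satisfies
$$\alpha_{ii'}+e_i+e_{i'}\le h_k+\tilde e_i+\tilde e_{i'}\le t+\gamma/3+\tilde e_i+\tilde e_{i'}.$$
At least half of these pairs have exactly one point in $\beta_u$, and for those $\alpha_{ii'}\le h_{l+1}=t-\gamma$. Averaging gives
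$$t=\hat\alpha(A,B)\le t-\gamma/3+\tilde e(A)+\tilde e(B).$$
So one of $A,B$ is *bad*, meaning that its average of $\tilde e$ is at least $g_l/8$.

Let $\mathcal B$ be the union of all bad clusters. The maximal bad clusters are disjoint, so $|\mathcal B|\le8\sum_i\tilde e_i/g_l$. We check that $\mu_u(A)\le|A\cap\mathcal B|$ throughout the construction of $P_j$. Blocks have $\mu_u=0$. When both or neither of two merging clusters are $u$-positive, $\mu_u$ is additive. Otherwise one of them, say $A$, lies in $\mathcal B$, and $\mu_u(A\cup B)\le|A|+\mu_u(B)$. This proves (5).

**One part contains most of the clade.** Fix $v\in\mathcal V_j$. For $j\le l<J$, let $u_l$ be the vertex of $\mathcal V_l$ on the path from $v$ to the root. Put
$$\omega(A)=e(A)+a^{-1}\sum_{l\ge j}g_l\,\mu_{u_l}(A).$$
By (5), $\sum_{A\in P_j}a\,\omega(A)\le Cn\bar e$. A $v$-positive set is $u_l$-positive for every $l$. By (3) and (4), distinct $v$-positive $A,B\in P_j$ therefore satisfy
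$$h_j-g_j/4\ge\hat\alpha(A,B)\ge h_j-\omega(A)-\omega(B).$$
So at most one $v$-positive part has $\omega<g_j/8$. Let $G_{v,j}$ be this part, or $\emptyset$ if there is none. The other $v$-positive parts have total size at most $Cn\bar e/g_j$. Every remaining point of $G_{v,j}\triangle\beta_v$ is counted in $\sum_{A\in P_j}\mu_v(A)$, so (5) completes the induction. ∎

### A.2 Supporting results for theorem 2

From now on $n$ is large and we condition on the labels. Define $L$ and $\varepsilon$ by
$$Le^{L^2/2}=n,\qquad\varepsilon=s/L.$$
Then $L^2\sim2\log n$, and our target is an error of order $\varepsilon$. Let $\mathbf T_A=\sum_{i\in A}\mathbf E_i$ and $\nu_A=\|\mathbf T_A\|/\sqrt{ap}$. For disjoint $A,B$ define
$$\xi(A,B)=\sqrt p\,\frac{\langle\mathbf T_A,\mathbf T_B\rangle}{\|\mathbf T_A\|\|\mathbf T_B\|},\qquad w(A,B)=L\big(\xi(A,B)-L\big).$$
We call $w$ the *score*. It is centred so that the best of $n$ independent candidates has score of order one. By **A2**,
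$$\hat\alpha(A,B)=\alpha(A,B)+r(A,B)+\varepsilon\,\nu_A\nu_B\,\frac{L^2+w(A,B)}{\sqrt{ab}}.\tag{6}$$

For fixed $A,B$, the density of $\xi$ is $c_p(1-y^2/p)^{(p-3)/2}$ on $y^2\le p$, where $c_p\to(2\pi)^{-1/2}$. This is at most $Ce^{-y^2/2}$ everywhere, and at least $ce^{-y^2/2}$ for $|y|\le2L$. So the density $q$ of a score satisfies
$$q(x)\le Ce^{-x}/n\quad(x\in\mathbb R),\qquad q(x)\ge ce^{-x}/n\quad(|x|\le L).\tag{7}$$

A *forest* is a collection of rooted binary trees whose leaf sets partition $[n]$. We call these leaf sets its *roots*, and regard each internal vertex as a merge. The *excess* and *deficit* of a tree or forest $F$ are
$$\mathrm{exc}(F)=\sum_{\text{merges}}w_+,\qquad\mathrm{def}(F)=\sum_{\text{merges}}\min\{w_-,L^2\},$$
where $w_\pm=\max\{\pm w,0\}$.

**Lemma 2.** *In a fixed forest, the scores of the merges are independent. The directions of the vectors $\mathbf T_A$, for $A$ a root, are i.i.d. uniform and independent of these scores.*

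*Proof.* By rotational invariance, the direction of $\mathbf T_A$ is uniform and independent of the Gram matrix of $(\mathbf E_i)_{i\in A}$. This matrix determines all scores inside $A$. Disjoint sets involve independent vectors, so $w(A,B)$ is independent of all scores inside $A$ and inside $B$ jointly. Both claims follow by induction on the trees. ∎

By (7), $\mathbb E\exp(w_+/2-2\min\{w_-,L^2\})\le C/n$.

There are at most $4^nn^m$ forests with $m$ merges. To see this, note that an ordered forest is determined by a binary word of length $n+m$ and a permutation of the leaves, and that the $n-m$ trees of a forest can be ordered in $(n-m)!$ ways. Similarly, there are at most $(4n)^k$ trees with $k$ leaves from $[n]$. Lemma 2 now gives
$$\sum_{\text{forests }F}\mathbb E\,e^{\mathrm{exc}(F)/2-2\,\mathrm{def}(F)}\le e^{Cn},\qquad\sum_{\text{trees }F\text{ with }k\text{ leaves}}\mathbb E\,e^{-2\,\mathrm{def}(F)}\le C^kn.\tag{8}$$

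Part (a) of the next lemma is the noise budget described in the introduction.

**Lemma 3.** *With high probability, all of the following hold.*

*(a) Every forest satisfies $\mathrm{exc}(F)\le4\,\mathrm{def}(F)+Cn$.*

*(b) For any trees $F_U,F_V$ on disjoint leaf sets $U,V$, we have $\xi(U,V)^2\le\kappa_U+\kappa_V$, where $\kappa_U=C(\mathrm{def}(F_U)+|U|+L^2)$ and $C\ge1$.*

*(c) Every non-empty $A\subseteq[n]$ satisfies $|\nu_A-1|\le CL\sqrt{a/p}$.*

*Proof.* Part (a) is Markov's inequality applied to the first sum in (8).

For (b), note that $\mathbb Ee^{\xi^2/4}\le C$. By lemma 2 and (8), for a large enough constant $C'$,
$$\mathbb E\sum_{F_U,F_V}\exp\big(\xi(U,V)^2/4-2\,\mathrm{def}(F_U)-2\,\mathrm{def}(F_V)-C'(|U|+|V|)\big)\le Cn^2.$$
So with high probability every term is at most $n^3$.

Part (c) follows from $\mathbb P(|\nu_A-1|>x)\le2e^{-cpx^2}$ [18, theorem 3.1.1] and a union bound over the at most $n^a$ sets of each size $a$. ∎

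Call two sets *alike* if they contain the same number of points of each label. The next lemma bounds the size of a family in which all alike pairs have low scores. It holds even when the family is chosen after seeing the noise.

**Lemma 4.** *With high probability, the following holds for all integers $D\in[n,2nL^2]$, $a\in[1,L^2]$ and $x\in[0,L^2/2]$, and all forests $F$ with $\mathrm{def}(F)\le D$. Suppose that $N$ roots of $F$ have size $a$, and that every alike pair among them has score at most $1-x$. Then*
$$N\le C(a+1)^{K/2}\sqrt{nD}\,e^{-x/4}+Cn/L^6.\tag{9}$$

*Proof.* Put $\tau=L+(1-x)/L$, $\rho=\tau/\sqrt p$ and $M=L^8$. A score is at most $1-x$ exactly when the corresponding cosine is at most $\rho$.

Let $v_1,\dots,v_j$ be unit vectors with pairwise inner products at most $\rho$, and let $\mathbf G\sim N(0,\mathbf I_p)$. We first bound the probability that $\langle\mathbf G,v_i\rangle\le\rho\|\mathbf G\|$ for all $i$. Outside an event of probability $e^{-M}$, we have $\rho\|\mathbf G\|\le\tau':=\tau(1+\sqrt{2M/p})$.

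Slepian's inequality [16] says that raising the correlations of a centred Gaussian vector with unit variances cannot lower the probability that all coordinates are below a given level. So, with $G_0,\dots,G_j$ i.i.d. standard Gaussian with distribution function $\Phi$,
$$\mathbb P\big(\max_i\langle\mathbf G,v_i\rangle\le\tau'\big)\le\mathbb P\big(\max_{i\geq1}\{\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_i\}\le\tau'\big)\le e^{-M}+\Phi(\tau'')^j,$$
where $\tau''=(\tau'+\sqrt{2\rho M})/\sqrt{1-\rho}$. Since $p\ge cL^{30}$, we have $\tau''=\tau+O(L^{-3})\le L+(2-x)/L$. As $x\le L^2/2$,
$$1-\Phi(\tau'')\ge\frac cn\exp\Big(x-\frac{(x-2)^2}{2L^2}\Big)\ge\frac{c\,e^{x/2}}n.$$
The probability in question is therefore at most
$$2e^{-M}+\exp(-cje^{x/2}/n).\tag{10}$$

Now fix $D,a,x,F$ and an ordered family of $N$ roots of size $a$, with $N$ violating (9). These roots fall into at most $T=(a+1)^K$ classes of alike sets. At most $N/2+T\le3N/4$ of them have fewer than $N/(2T)$ predecessors in their class.

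Reveal the directions of the roots in order. Whenever the constraints hold among the earlier roots, (10) applies to the next one. By lemma 2, the probability that all the constraints hold, given the scores of $F$, is at most
$$3^n\exp\Big(-\frac N4\min\Big\{M,\frac{cNe^{x/2}}{2Tn}\Big\}\Big)\le3^ne^{-C'D}.$$
Here $C'$ can be made as large as we wish by increasing $C$ in (9).

By (8), $\sum_F\mathbb P(\mathrm{def}(F)\le D)\le e^{2D+Cn}$. There are at most $2^n$ families of roots for each $F$, and polynomially many triples $(D,a,x)$. Since $D\ge n$, a union bound completes the proof. ∎

### A.3 Proof of theorem 2

We work on the event that the conclusions of lemmas 3 and 4 hold, that every non-empty clade has more than $L^2$ points, and that $\eta L^2/\varepsilon$ is below a deterministic sequence tending to zero. By **A1** and **A2**, the sequence can be chosen so that this event has high probability.

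Call a set *small* if its size is at most $L^2$. For disjoint small sets, lemma 3 gives $|\xi|\le CL^2$ and $|\nu_A\nu_B-1|\le CL^2/\sqrt p$. By (6), uniformly over such sets,
$$w(A,B)=\frac{\sqrt{ab}}\varepsilon\big(\hat\alpha(A,B)-\alpha(A,B)\big)-L^2+o(1).\tag{11}$$
For singletons $|\xi|\le CL$, so
$$e_\infty:=\max_{i\ne j}|\hat\alpha(i,j)-\alpha_{ij}|\le C\varepsilon L^2.$$

A merge made by the algorithm is *small* if both its clusters are small. The small merges form a forest $F_0$, whose roots we call *blocks*. Each block has at most $2L^2$ points. Put $D=\max\{n,\lceil\mathrm{def}(F_0)\rceil\}$, so that $D\le2nL^2$.

With $f_v(A)=|A\cap\beta_v|/a$, define the discrepancy between two sets and the impurity of a set:
$$\delta(A,B)=\alpha(A,A)+\alpha(B,B)-2\alpha(A,B)=\sum_v\Delta_v\big(f_v(A)-f_v(B)\big)^2,$$
$$\mathrm{imp}(A)=a\sum_v\Delta_vf_v(A)\big(1-f_v(A)\big).$$
The variance decomposition used in Ward's method [19] reads
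$$\mathrm{imp}(A\cup B)=\mathrm{imp}(A)+\mathrm{imp}(B)+\frac{ab}{a+b}\,\delta(A,B).\tag{12}$$

**Step 1: few small clusters are merged late.** Define the *lateness* $\ell(A)$ of a small cluster by
$$t_A=\alpha(A,A)+\varepsilon\,\frac{L^2-\ell(A)}a.\tag{13}$$
Let $N_a(x)$ be the number of clusters of size $a$ with lateness at least $x$. These clusters are disjoint. They are roots of the forest formed by the merges inside them, which has deficit at most $D$. If two of them are alike, then $\alpha(A,B)=\alpha(A,A)=\alpha(B,B)$, so (3) and (11) give $w(A,B)\le1-x$. By lemma 4, for integers $0\le x\le L^2/2$,
$$N_a(x)\le C(a+1)^{K/2}\sqrt{nD}\,e^{-x/4}+Cn/L^6.\tag{14}$$

Call a small cluster *exceptional* if $\ell(A)\ge L^2/2$. Since $e^{-L^2/8}=n^{-1/4+o(1)}$, summing (14) over $a$ shows that there are at most $Cn/L^4$ exceptional clusters.

Put $x_a=(2K+8)\log(a+1)+2\log(D/n)$. Sum (14) over $a$ and over integers $x\in[x_a,L^2/2]$. As there are fewer than $2n$ clusters, this gives
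$$\sum_{A\text{ small, not exceptional}}(\ell(A)-x_{|A|})_+\le2n+Cn\sum_a(a+1)^{-2}+Cn/L^2\le Cn.\tag{15}$$

**Step 2: the blocks are nearly pure.** Call a small merge *ordinary* if neither cluster is exceptional. Take an ordinary merge $\{A,B\}$ with $a\le b$, and let $\ell=\max\{\ell(A),\ell(B),0\}$, so that $\ell<L^2/2$. We have $t_A=t_B=\hat\alpha(A,B)$. Averaging the two instances of (13) and using (11),
$$w(A,B)\ge\frac{\sqrt{ab}\,\delta(A,B)}{2\varepsilon}+(L^2-\ell)\frac{a+b}{2\sqrt{ab}}-L^2-1.$$
The ratio $(a+b)/(2\sqrt{ab})$ is always at least $1$, and it is at least $2$ when $b>16a$. Hence
$$w(A,B)\ge\frac{\sqrt{ab}\,\delta(A,B)}{2\varepsilon}-1-\ell\,\mathbf 1\{b\le16a\}.\tag{16}$$

By induction, a tree with $m$ leaves has at most $(m/k-1)_+$ merges whose smaller side has size at least $k$. So the sum of $\log(16a+1)$ over all merges is at most $Cn$. Combining this with (15),
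$$\sum_{\text{ordinary}}\big(1+\ell\,\mathbf 1\{b\le16a\}\big)\le Cn+\sum_{\text{ordinary}}x_{16a}\le Cn+2n\log(D/n).\tag{17}$$
By (16), this bounds the total deficit of the ordinary merges. The other small merges number at most $Cn/L^4$, and each has deficit at most $L^2$. Thus $D/n\le C+2\log(D/n)$, which forces
$$D\le Cn.\tag{18}$$
Lemma 3(a) now gives $\mathrm{exc}(F_0)\le Cn$. Summing (16) and using (17),
$$\sum_{\text{ordinary}}\sqrt{ab}\,\delta(A,B)\le C\varepsilon n.$$

To treat the other small merges, suppose that $\Delta_v>2e_\infty$. The first merge between a subset of $\beta_v$ and a subset of its complement must involve all of $\beta_v$, since two parts inside $\beta_v$ would have a larger affinity. That merge is not small. So $f_v(A)=f_v(B)$ in every small merge.

It follows that $\delta(A,B)\le2Ke_\infty\le C\varepsilon L^2$ in every small merge. Each small merge which is not ordinary therefore adds at most $C\varepsilon L^4$ in (12). We conclude that
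$$\sum_{\text{blocks }U}\mathrm{imp}(U)\le C\varepsilon n.\tag{19}$$

**Step 3: there are at most $Cn/L^2$ blocks.** Let $N''$ count the blocks which have size above $L^2/144$, or are exceptional, or have impurity above $\varepsilon L^2/4$. By step 1 and (19), $N''\le Cn/L^2$.

Let $N'$ count the other blocks, and let $A$ be one of them. Since $A$ is a small block, the cluster $B$ with which it merges is not small. We have
$$\alpha(A,B)-\alpha(A,A)=\sum_v\Delta_vf_v(A)\big(f_v(B)-f_v(A)\big)\le\frac{\mathrm{imp}(A)}a\le\frac{\varepsilon L^2}{4a}.$$
By (13), $\hat\alpha(A,B)\ge\alpha(A,A)+\varepsilon L^2/(2a)$. Since $\eta=o(\varepsilon)$, the last term of (6) is at least $\varepsilon L^2/(5a)$. Lemma 3(c) gives $\nu_A=1+o(1)$ and $\nu_B/\sqrt b\le(1+o(1))/L$. Hence
$$L^2+w(A,B)\ge\frac{L^3}{6\sqrt a}\ge2L^2.$$

There are $N'+N''-1$ merges outside $F_0$, and we have found $N'$ of them with score at least $L^2$. So the whole output tree $\hat F$ has deficit at most $D+N''L^2\le Cn$. By lemma 3(a),
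$$N'L^2\le\mathrm{exc}(\hat F)\le Cn.\tag{20}$$

**Step 4: the blocks are assembled correctly.** Equip each block with its tree in $F_0$. By (18) and step 3, $\sum_U\kappa_U\le Cn$. Since $\kappa_V\ge L^2$,
$$\frac{2L\sqrt{\kappa_U}}{\sqrt{|U||V|}}\le\frac{\kappa_U}{|U|}+\frac{\kappa_V}{|V|}.$$
So (6) and lemma 3 give, for distinct blocks,
$$|\hat\alpha(U,V)-\alpha(U,V)|\le\eta+2\varepsilon\Big(\frac{\kappa_U}{|U|}+\frac{\kappa_V}{|V|}\Big).\tag{21}$$

In each block $U$ choose a label $z_U$ with $\sum_{i\in U}d(Z_i,z_U)\le2\,\mathrm{imp}(U)$. Such a label exists, because the label of a uniformly chosen member gives equality in expectation. Relabel all points of $U$ by $z_U$, and call the resulting clades $\beta'_v$.

We have $|\alpha(z,y)-\alpha(z',y)|\le d(z,z')$ for all vertices. So proposition 1 applies to the new labels, with
$$e_i=\eta+\frac{2\varepsilon\kappa_U+2\,\mathrm{imp}(U)}{|U|}\quad(i\in U),\qquad\bar e\le C\varepsilon.$$
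Also, by (19),
$$\sum_v\Delta_v|\beta_v\triangle\beta'_v|=\sum_U\sum_{i\in U}d(Z_i,z_U)\le C\varepsilon n.$$
Therefore $\sum_v\Delta_v\mathrm{err}(v)\le C\varepsilon$ for the original labels.

It remains to bound the last term in lemma 1. Merges outside $F_0$ contribute at most $C\varepsilon$, by (21). Merges in $F_0$ cover at most $2L^2n$ ordered pairs, so they contribute at most $2L^2e_\infty/n=o(\varepsilon)$. Thus $R\le C\varepsilon$. ∎

### A.4 Proof of theorem 3

**Part (a).** Choose a constant $\gamma\ge H/\varepsilon+1$. By (7), there is a constant $x_0$ with $\mathbb P(w>x_0)\le1/(4n)$. Call a pair $\{i,j\}$ *isolated* if $w(i,j)\ge x_0+\gamma$, and every other pair containing $i$ or $j$ has score at most $x_0$. Isolated pairs are disjoint.

By (11), with high probability the two points of every isolated pair have larger affinity with each other than with any third point. They are then merged with each other, so the pair is a cluster.

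By (7), $\mathbb P(w(i,j)\ge x_0+\gamma)\ge c/n$. Given $\mathbf E_i$ and $\mathbf E_j$, each of the other scores has its unconditional law, so the remaining conditions hold with probability at least $1/2$.

Fix distinct $u,v\in\mathcal Z$. With high probability each labels at least $cn$ points, and we condition on such labels. The number $N$ of isolated pairs labelled $u,v$ then has mean at least $cn$. Resampling $\mathbf E_i$ changes $N$ by at most $1+N_i+N_i'$, where $N_i$ and $N_i'$ count the points $j$ with $w(i,j)>x_0$ before and after resampling. These counts are binomial with mean at most $1/4$. The Efron–Stein inequality [3, theorem 3.1] bounds the variance by half the sum of the expected squared changes. So $\mathrm{Var}\,N\le Cn$, and $N\ge cn$ with high probability.

For such a pair $\{i,j\}$ and any other point $k$, we have $\hat m(i,k)=\hat m(j,k)$. However, $|\alpha_{ik}-\alpha_{jk}|$ equals $h(u)-\alpha(u,v)$ if $Z_k=u$, and $h(v)-\alpha(u,v)$ if $Z_k=v$. Summing gives $R\ge c\,d(u,v)$.

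Finally, a clade of probability strictly between $0$ and $1$ separates two labels $u,v\in\mathcal Z$. A cluster with at least two points contains both or neither of the points of each isolated pair, so it differs from the clade in at least $N$ points. A singleton or the empty set also differs from it in at least $cn$ points. ∎

**Part (b).** Subtract $h(\mathrm{root})$ from the heights and the input, so that $0\le\alpha\le H=o(\varepsilon)$. We compare the actual run of the algorithm with a second run on the pure noise $sp^{-1/2}\langle\mathbf E_i,\mathbf E_j\rangle$. The second run is independent of the labels. Appendix A.3 applies to both runs, using a one-vertex tree for the second.

*Claim: for each fixed power of two $k$, the family $\mathcal C_k$ of clusters of size $k$ common to both runs covers $n-o_{\mathbb P}(n)$ points.*

This implies (b). By independence, the sum of $\big||A\cap\beta_v|-\pi_vk\big|$ over the clusters $A$ of size $k$ in the second run has mean at most $n/\sqrt k$. Every actual cluster of size at least $k$ is a union of members of $\mathcal C_k$ and uncovered points. So the maximum in (b) is at most that sum plus $k+o_{\mathbb P}(n)$, and $k$ is arbitrary.

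The claim is trivial for $k=1$. We assume it for $k$ and prove it for $2k$. Constants may now depend on $k$. By (11), there is $\theta\to0$ such that, in both runs and for all disjoint sets of size $k$,
$$|k\hat\alpha(A,B)/\varepsilon-L^2-w(A,B)|\le\theta.\tag{22}$$

*In each run, almost every member of $\mathcal C_k$ merges with another member.* Suppose that $A\in\mathcal C_k$ merges with $B\notin\mathcal C_k$.

- If $b\le k$, then $B$ is maximal among clusters of size at most $k$. Such sets $B$ are disjoint from each other and from all members of $\mathcal C_k$. So there are $o_{\mathbb P}(n)$ of them.
- If $b>k$ and $\ell(A)\le L$, then (6), (13) and lemma 3(c) give $L^2+w(A,B)\ge(1-o(1))L^2\sqrt{1+1/k}$. By (20), there are $O(n/L^2)$ such merges.
- By (14) and (18), only $o(n)$ members have $\ell(A)>L$.

Thus each run defines a matching which covers all but $o_{\mathbb P}(n)$ members of $\mathcal C_k$. Write $w_1(A)$ and $w_2(A)$ for the scores of the edges at $A$ in the two matchings. In each run the score is $-\ell(A)+o(1)$. By (14) and (18), for fixed $x>0$, at most $Cne^{-x/4}+o(n)$ members have a score below $-x$.

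Give each member its tree from the actual run. Their deficits sum to at most $Cn$. Call a member *discordant* if it has two different partners, and *tied* if in addition $|w_1(A)-w_2(A)|\le2\theta$. We must show that only $o_{\mathbb P}(n)$ members are discordant.

*Few members are tied.* Fix $x,y>0$. At most $Cn/y$ discordant members have, together with their two partners, total deficit above $y$. Next count triples of disjoint trees with $k$ leaves each and total deficit at most $y$, whose two consecutive scores are at least $-x$ and within $2\theta$ of each other. By lemma 2, (7) and (8), their expected number is at most
$$(Cn)^3e^{2y}\cdot4\theta\,(Ce^x/n)^2=o(n).$$
Here we used the fact that consecutive cosines in a sequence of independent uniform directions are i.i.d. Since $x$ and $y$ are arbitrary, there are $o_{\mathbb P}(n)$ tied members.

*Disagreement produces increasing paths.* This step adapts the counting of monotone paths used for random greedy matching in [15]. Call a member *defective* if it is tied, or unmatched in one of the runs. There are $o_{\mathbb P}(n)$ defective members.

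Let $A_0$ be discordant and not defective, say with $w_1(A_0)>w_2(A_0)+2\theta$. Let $A_1$ be its partner in the first run, and suppose that $A_1$ is not defective. Then $A_1$ is discordant. Applying (3) and (22) in the second run gives
$$w_1(A_0)=w_1(A_1)\le\max\{w_2(A_0),w_2(A_1)\}+2\theta.$$
So $w_2(A_1)\ge w_1(A_1)-2\theta$. As $A_1$ is not tied, $w_2(A_1)>w_1(A_1)+2\theta$.

We can repeat the argument from $A_1$ with the runs exchanged. This produces an alternating path with strictly increasing scores, which continues until it reaches a defective member. The union of the two matchings has maximum degree two, so the increasing scores prevent the path from revisiting a member.

Fix $x,y>0$ and an integer $j\ge1$. Each member is within $j$ steps of at most $2j+1$ starting points. So only $o_{\mathbb P}(n)$ starting points reach a defective member within $j$ steps. For the same reason, at most $Cn/y$ starting points have total deficit above $(j+1)y$ along $A_0,\dots,A_j$. At most $Cne^{-x/4}+o(n)$ have a first score below $-x$.

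Every other starting point gives a sequence of $j+1$ disjoint trees, with total deficit at most $(j+1)y$, whose $j$ consecutive scores are increasing and at least $-x$. By lemma 2, (7) and (8), the expected number of such sequences is at most
$$(Cne^{2y})^{j+1}\,\frac{(Ce^x/n)^j}{j!}\le n\,\frac{(Ce^{x+2y})^{j+1}}{j!}.$$
Take $x$ and $y$ large, and then $j$ large. It follows that only $o_{\mathbb P}(n)$ members are discordant. The edges common to both matchings are members of $\mathcal C_{2k}$, which proves the claim. ∎

### A.5 Proofs of the corollaries

*Proof of corollary 1.* In (a), sufficiency is theorem 2. If $s/\sqrt{\log n}$ does not tend to zero, theorem 3(a) applies along a subsequence, which gives necessity.

For (b), expand (2) and put $s=\sigma^2/\sqrt p$. The remainder is
$$r_{ij}=p^{-1}\langle\mathbf X(Z_i),\mathbf X(Z_j)\rangle-\alpha_{ij}+\sigma p^{-1}\big(\langle\mathbf X(Z_i),\mathbf E_j\rangle+\langle\mathbf X(Z_j),\mathbf E_i\rangle\big).$$
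By **A3** and a Gaussian union bound, $\eta=O_{\mathbb P}((1+\sigma\sqrt{\log n})/\sqrt p)$. By passing to subsequences we may treat two cases separately.

If $\sigma\ge(\log n)^3$, then **A2** holds, and theorems 2 and 3 give all the claims.

If $\sigma<(\log n)^3$, then $\sigma^4=o(p\log n)$. Since $\max_{i\ne j}|\langle\mathbf E_i,\mathbf E_j\rangle|=O_{\mathbb P}(\sqrt{p\log n})$, the largest affinity error is $O_{\mathbb P}((\log n)^7/\sqrt p)$. This tends to zero, and theorem 1 gives the same bound for $R$. ∎

*Proof of corollary 2.* Suppose that the input is $\langle y_i+g_i,y_j+g_j\rangle$, where $\|y_i\|\le B$ and $|\langle y_i,y_j\rangle-\alpha_{ij}|\le\theta$ for $i\ne j$. Then theorem 1 applies with
$$e_i=\theta+B\|g_i\|+\|g_i\|^2/2.$$

For (a), fix $\zeta\in(0,1)$. By truncating and centring the entries, write $\mathbf E_i=\mathbf E_i'+\mathbf E_i''$. Here the entries of $\mathbf E'_i$ are centred and bounded with variance at most one, and those of $\mathbf E_i''$ are centred with variance at most $\zeta^2$. Take
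$$y_i=p^{-1/2}\big(\mathbf X(Z_i)+\mathbf S(Z_i)\mathbf E_i'\big),\qquad g_i=p^{-1/2}\mathbf S(Z_i)\mathbf E_i''.$$
Since $\log n=o(p)$, Hoeffding's inequality and a union bound give $\max_i\|\mathbf E_i'\|^2\le2p$ with high probability. So $B$ can be chosen independently of $\zeta$. The same inequality, applied conditionally to each inner product involving $\mathbf E'_i$, gives $\theta=o_{\mathbb P}(1)$. Finally $\mathbb E\|g_i\|^2\le C\zeta^2$, and $\zeta$ is arbitrary.

For (b), let $k$ be the PCA dimension, and write (2) as an identity of $n\times p$ matrices, $\mathbf Y=\mathbf X+\sigma\mathbf E$. The dot products of the scores are those of the rows of $\hat{\mathbf Y}$, the best rank-$k$ approximation of $\mathbf Y$.

The Gram matrix of the scaled centres is within $O_{\mathbb P}(p^{-1/2})$ of a matrix of rank at most $k$, by **A3**. So the $(k+1)$th singular value of $\mathbf X$ is $o_{\mathbb P}(\sqrt{np})$. Also $\|\mathbf E\|_{\rm op}=O_{\mathbb P}(\sqrt n+\sqrt p)$ [18, theorem 4.4.5]. Weyl's inequality then gives
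$$\|\hat{\mathbf Y}-\mathbf X\|_{\rm op}\le2\sigma\|\mathbf E\|_{\rm op}+o_{\mathbb P}(\sqrt{np})=o_{\mathbb P}(\sqrt{np}).$$
This difference has rank at most $k+K$, so the same bound holds in Frobenius norm. Take $y_i=p^{-1/2}\mathbf X(Z_i)$, and let $g_i$ be the $i$th row of $p^{-1/2}(\hat{\mathbf Y}-\mathbf X)$. Then $n^{-1}\sum_i\|g_i\|^2=o_{\mathbb P}(1)$, and hence $R=o_{\mathbb P}(1)$. ∎
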